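\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[hmarginratio=1:1,top=32mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\textbf{Static multilevel reverse Stackelberg games:\\
a short proof of the Worku--Tsegaw--Kassa existence theorem}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:}
Static reverse Stackelberg games with unconstrained Euclidean decision spaces
are studied. Worku, Tsegaw and Kassa showed that a trilevel game has optimal
affine strategies under two conditions at the desired point, imposed on each
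follower's cost in the game that remains at that level. Its sublevel set must
be convex and locally strictly convex, and it must be differentiable with
nonzero gradient in the decision of the player just above. We prove this
theorem by evaluating one directional derivative. No separation theorem is
used, and no other result is cited in the proof. An equally short argument
treats nonconvex sublevel sets when the desired point is an exposed point of
their convex hulls. As a by-product we obtain a necessary and sufficient rank
condition for $n$ levels, valid when every follower's cost has a nonzero
gradient and a convex, locally strictly convex sublevel set at the desired
point.

\medskip
\noindent\textbf{Keywords:} Multilevel game, Reverse Stackelberg strategy,
Affine incentive, Sublevel set

\section{Introduction}\label{sec:intro}

In a hierarchical decision problem, a player who commits first can often do
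better by announcing a rule than by announcing an action. The rule says how
this player will answer each decision of the players below. A well chosen rule
makes the leader's preferred outcome their best choice too. Such rules are
known as reverse Stackelberg strategies, or incentive strategies
\cite{HLM,ZB}. In a multilevel game every player except the last announces
one, in order from the top.

The geometric theory of affine strategies for two levels is due to Zheng and
Ba\c{s}ar \cite{ZB}; see also \cite{ZBC}. Its idea is to place the graph of the
strategy in a hyperplane that supports a sublevel set of the follower's cost.
Groot, De Schutter and Hellendoorn \cite{GDH} extended this theory to nonconvex
and nonsmooth bilevel problems and described the family of optimal affine
strategies. Three levels were treated by Ba\c{s}ar \cite{Basar} for quadratic
costs and by Mizukami and Wu \cite{MW} for strictly convex costs. Worku, Tsegaw
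and Kassa \cite[Theorem 3.13]{WTK} then replaced strict convexity of each
follower's cost by a condition on just one of its sublevel sets.

Theirs is the only proof of the trilevel theorem in this generality that we
know of, and it follows the bilevel pattern. The geometric Hahn--Banach theorem
and the support theorem produce a hyperplane. Its normal is identified with the
gradient of the cost. A projection argument shows that an affine relation in
the hyperplane is onto, and the relation is inverted to give a strategy. These
steps are carried out at each of the two upper levels
\cite[Lemmas 3.1--3.2, Corollaries 3.3--3.4, Theorems 3.5 and 3.10]{WTK}.

This article replaces that chain with Lemma~\ref{lem:main}, which needs only
the definitions of a convex set, an interior point and a derivative. Instead of
constructing a supporting hyperplane and then finding its normal, we test the
vectors orthogonal to the gradient directly. If a nonzero one lay in the
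sublevel set, we could tilt it slightly towards the gradient. This would give a
segment inside the sublevel set along which the cost rises above its value at
the desired point, which is absurd. The full theorem follows at once.

What we contribute here is the shorter route, and its ingredients have a
history. The formulas for the strategies are the known ones
\cite{ZB,MW}, \cite[Section 4.1]{WTK}. Perturbing a point along the gradient is
a standard device in quasiconvex programming, where it shows that a
differentiable quasiconvex function is pseudoconvex away from its stationary
points; for results of this kind see Arrow and Enthoven \cite{AE} and Crouzeix
and Ferland \cite{CF}. There the room to perturb comes from continuity. Here it
comes from local strict convexity, and this is what makes the follower's
response unique.

Section~\ref{sec:prelim} formulates the game. Subsection~\ref{sec:convex}
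contains the whole proof of the existence theorem.
Subsection~\ref{sec:nonconvex} proves its extension to nonconvex sublevel sets
whose convex hulls have the desired point as an exposed point.
Section~\ref{sec:char} uses Lemma~\ref{lem:main} again, under the same kind of
convexity and differentiability assumptions, to describe the leader's
strategies and to give a rank test for $n$ levels.
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}

The leader, the middle level player and the bottom player choose
$u^i\in\Omega_i=\R^{m_i}$, for $i=1,2,3$ respectively. Player $i$ minimizes a
real-valued cost $J_i(u^1,u^2,u^3)$. The desired point
$u^d=(u^{1d},u^{2d},u^{3d})$ is the global minimizer of $J_1$. Admissible
strategies are affine maps $\gamma^1:\Omega_2\times\Omega_3\to\Omega_1$ and
$\gamma^2:\Omega_3\to\Omega_2$ with $\gamma^1(u^{2d},u^{3d})=u^{1d}$ and
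$\gamma^2(u^{3d})=u^{2d}$.

After translating the variables and subtracting constants from the costs, we
may assume throughout that
\[
  u^d=0 \qquad\text{and}\qquad J_i(0)=0 \ \text{ for all } i .
\]
The admissible strategies are then exactly the linear maps. Once $\gamma^1$ is
announced, the cost of the bottom player becomes
\[
  \bar J_3(u^2,u^3)=J_3\bigl(\gamma^1(u^2,u^3),u^2,u^3\bigr).
\]
The pair $(\gamma^1,\gamma^2)$ is \emph{optimal} if the desired decisions are
the unique minimizers of the two induced costs, that is, if
\begin{align}
  J_2\bigl(\gamma^1(u^2,u^3),u^2,u^3\bigr)&>0
     &&\text{for all }(u^2,u^3)\neq0, \label{eq:opt1}\\
  \bar J_3\bigl(\gamma^2(u^3),u^3\bigr)&>0
     &&\text{for all }u^3\neq0. \label{eq:opt2}
\end{align}
These are Eqs.~(2) and (3) of \cite{WTK}. Eqs.~(4) and (5) there hold by
admissibility. Eq.~(1) there asks that the leader's cost be minimal, and it
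holds because the outcome is $u^d$.

For a function $f$ with $f(0)=0$ put $W(f)=\{w: f(w)\le0\}$. The sublevel sets
of \cite{WTK} are $W^{2d}=W(J_2)$ and $\bar W^{3d}=W(\bar J_3)$. We call a
convex set $W\ni0$ \emph{locally strictly convex at $0$} if no segment from $0$
to another point of $W$ lies in the boundary of $W$. Equivalently,
\begin{equation}\label{eq:lsc}
  \text{for each } w\in W\setminus\{0\} \text{ there is } t\in(0,1]
  \text{ such that } tw \text{ is interior to } W .
\end{equation}
The origin is an \emph{exposed point} of a convex set $C\ni0$ if some linear
functional is negative on $C\setminus\{0\}$.

\begin{remark}
Local strict convexity is not defined in \cite{WTK}, so we have chosen a weak
form of it. Condition \eqref{eq:lsc} holds whenever $W\cap B$ is strictly
convex for some ball $B$ about $0$: take $s\in(0,1]$ with $sw\in B$ and put
$t=s/2$. One might instead take the phrase to mean that a supporting hyperplane
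meets $W$ only at $0$, as in \cite[Corollary 3.4]{WTK}. That says that $0$ is
exposed, a case covered by Theorem~\ref{thm:nonconvex}. Thus the existence
theorem is proved below under each of these readings.
\end{remark}

\section{Existence of Optimal Affine Strategies}\label{sec:existence}

The two subsections below are independent of each other.

\subsection{Convex sublevel sets}\label{sec:convex}

\begin{lemma}\label{lem:main}
Let $f:\R^m\to\R$ be Fr\'echet differentiable at $0$, with $f(0)=0$ and
$g=\nabla f(0)\neq0$. Suppose that $W=W(f)$ is convex and locally strictly
convex at $0$. Then $f(w)>0$ for every nonzero $w$ orthogonal to $g$.
\end{lemma}

\begin{proof}
Suppose that such a $w$ lies in $W$. By \eqref{eq:lsc} some $tw$ is interior to
$W$, so $z=tw+\varepsilon g\in W$ for some $\varepsilon>0$. By convexity
$f(sz)\le0$ for $0<s\le1$. This gives the contradiction
\[
  0\;\ge\;\lim_{s\downarrow0}\frac{f(sz)}{s}\;=\;\langle g,z\rangle
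   \;=\;\varepsilon\|g\|^2\;>\;0. \qedhere
\]
\end{proof}

The next statement is \cite[Theorem 3.13]{WTK}. Its two parts also give
Theorems 3.5 and 3.10 of that paper. Since $\bar J_3$ depends on what the
leader announces, part (ii) allows any announcement that satisfies
\eqref{eq:opt1}, including the one from part (i).

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[\textup{(i)}] Let $W^{2d}$ be convex and locally strictly convex at $0$,
and let $J_2$ be Fr\'echet differentiable at $0$. Put $a=\nabla_{u^1}J_2(0)$
and $b=\nabla_{(u^2,u^3)}J_2(0)$. If $a\neq0$, then
\begin{equation}\label{eq:g1}
  \gamma^{1*}(y)=-\frac{\langle b,y\rangle}{\|a\|^2}\,a,
  \qquad y=(u^2,u^3),
\end{equation}
satisfies \eqref{eq:opt1}.

\item[\textup{(ii)}] Let $\gamma^1$ be any linear map satisfying
\eqref{eq:opt1}. Let the resulting $\bar W^{3d}$ be convex and locally strictly
convex at $0$, and let $\bar J_3$ be Fr\'echet differentiable at $0$. Put
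$p=\nabla_{u^2}\bar J_3(0)$ and $q=\nabla_{u^3}\bar J_3(0)$. If $p\neq0$, then
\begin{equation}\label{eq:g2}
  \gamma^{2*}(u^3)=-\frac{\langle q,u^3\rangle}{\|p\|^2}\,p
\end{equation}
satisfies \eqref{eq:opt2}. Hence $(\gamma^1,\gamma^{2*})$ is an optimal pair
and achieves the desired point.
\end{enumerate}
\end{theorem}

\begin{proof}
For $y\neq0$, the vector $(\gamma^{1*}(y),y)$ is nonzero and orthogonal to
$(a,b)=\nabla J_2(0)$. For $u^3\neq0$, the vector $(\gamma^{2*}(u^3),u^3)$ is
nonzero and orthogonal to $(p,q)=\nabla\bar J_3(0)$. Apply
Lemma~\ref{lem:main} to $J_2$ and to $\bar J_3$.
\end{proof}

\begin{remark}
For a strictly convex $f$, Lemma~\ref{lem:main} would follow from the gradient
inequality $f(w)>\langle g,w\rangle$, $w\ne0$. That shortcut is not available
under the hypotheses of the theorem. For example, let $g\ne0$ and
$f(w)=h(w)\bigl(\|w\|^2+\langle g,w\rangle\bigr)$, where $h$ is any positive
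function that is continuous at $0$ and has $h(0)=1$. Then $\nabla f(0)=g$ and
$W(f)$ is a ball, so the lemma applies. Yet $f$ need not be continuous, and the
gradient inequality fails at $w=g$ if $h(g)\le\frac12$.
\end{remark}

\begin{remark}
The extension to $n$ levels indicated in \cite{WTK} needs nothing more. At step
$k$, substitute the strategies of players $1,\dots,k-1$ into $J_{k+1}$. If the
resulting function of $u^k$ and $y=(u^{k+1},\dots,u^n)$ satisfies the
hypotheses of part (i), then \eqref{eq:g1} gives the strategy of player $k$.
\end{remark}

\subsection{Nonconvex sublevel sets}\label{sec:nonconvex}

Following \cite{GDH,WTK}, we now suppose that the desired point is an exposed
point of the convex hull of the sublevel set. A hyperplane is then given, and
there is no need to relate it to a gradient. One nonzero point of the sublevel
set in the announcing player's own decision space is enough to solve the
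equation of the hyperplane for that player's decision.

\begin{lemma}\label{lem:exposed}
Let $X$ and $Y$ be real vector spaces, and let $f:X\times Y\to\R$ satisfy
$f(0)=0$. Suppose that a linear functional $\ell$ is negative on
$W(f)\setminus\{0\}$, and that $f(e,0)\le0$ for some nonzero $e\in X$. Then
\[
  \gamma(y)=-\frac{\ell(0,y)}{\ell(e,0)}\,e
\]
is a well defined linear map, and $f(\gamma(y),y)>0$ for all $y\neq0$.
\end{lemma}

\begin{proof}
Since $(e,0)\in W(f)\setminus\{0\}$, we have $\ell(e,0)<0$. By linearity
$\ell(\gamma(y),y)=0$. So for $y\neq0$ the nonzero vector $(\gamma(y),y)$ is
not in $W(f)$.
\end{proof}

\begin{theorem}\label{thm:nonconvex}
\begin{enumerate}
\item[\textup{(i)}] If $0$ is an exposed point of $\conv(W^{2d})$, and
$\nabla_{u^1}J_2(0)$ exists as a Fr\'echet gradient and is nonzero, then some
linear $\gamma^1$ satisfies \eqref{eq:opt1}.
\item[\textup{(ii)}] Let $\gamma^1$ be any linear map satisfying
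\eqref{eq:opt1}. If $0$ is an exposed point of $\conv(\bar W^{3d})$, and
$\nabla_{u^2}\bar J_3(0)$ exists as a Fr\'echet gradient and is nonzero, then
some linear $\gamma^2$ satisfies \eqref{eq:opt2}.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $f$ be $J_2$ or $\bar J_3$, and let $a\ne0$ be the partial gradient in
question. Then $f(-sa,0)=-s\|a\|^2+o(s)<0$ for small $s>0$. Apply
Lemma~\ref{lem:exposed} with $e=-sa$ and an exposing functional $\ell$.
\end{proof}

This contains \cite[Propositions 3.14 and 3.15]{WTK}. In the second of these we
read the exposedness hypothesis as referring to $\conv(\bar W^{3d})$, as its
proof in \cite{WTK} does.

\section{Characterization of Optimal Affine Strategies}\label{sec:char}

This section is not needed for the existence theorem. It rests on the fact that
Lemma~\ref{lem:main} has an immediate converse. Under the hypotheses of that
lemma, every linear subspace $V$ satisfies
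\begin{equation}\label{eq:iff}
  f>0 \text{ on } V\setminus\{0\}
  \quad\Longleftrightarrow\quad V\perp\nabla f(0).
\end{equation}
Indeed, if the left side holds, then $0$ minimizes $f$ on $V$, so the
derivative of $f$ at $0$ vanishes on $V$.

\subsection{The strategies of the leader}

We first recover the family of strategies described in \cite{GDH} and
\cite[Theorem 4.3]{WTK}.

\begin{proposition}\label{prop:all}
Let $W^{2d}$ be convex and locally strictly convex at $0$, and let $J_2$ be
Fr\'echet differentiable at $0$ with $\nabla J_2(0)=(a,b)\neq0$. A linear map
satisfying \eqref{eq:opt1} exists if and only if $a\neq0$. In that case these
maps are exactly $\gamma^{1*}+N$, where $\gamma^{1*}$ is given by
\eqref{eq:g1} and $N:\Omega_2\times\Omega_3\to\Omega_1$ is any linear map with
range orthogonal to $a$.
\end{proposition}

\begin{proof}
Apply \eqref{eq:iff} to the graph of $\gamma^1$. It shows that \eqref{eq:opt1}
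is equivalent to $\langle a,\gamma^1(y)\rangle+\langle b,y\rangle=0$ for all
$y$. If $a=0$ this forces $b=0$, which is excluded. If $a\neq0$ it says that
$\langle a,\gamma^1(y)-\gamma^{1*}(y)\rangle=0$ for all $y$.
\end{proof}

\begin{remark}
The necessity of $a\neq0$ is stated in \cite[Theorem 3.6]{WTK} without the
assumption $\nabla J_2(0)\neq0$. That assumption cannot be dropped. Replacing
$J_2$ by $J_2^3$ changes neither $W^{2d}$ nor the optimal strategies, but it
makes the gradient at $0$ vanish.
\end{remark}

\subsection{A rank condition for $n$ levels}

The hypotheses of Theorem~\ref{thm:main}(ii) involve the leader's choice, and
that choice can matter.

\begin{example}\label{ex:choice}
Let $m_1=2$ and $m_2=m_3=1$, and let
\[
  J_1=\|u\|^2,\qquad J_2=\|u\|^2+u^1_1,\qquad J_3=\|u\|^2+u^1_2+u^3 .
\]
Eq.~\eqref{eq:g1} gives $\gamma^{1*}=0$. Then
$\bar J_3=(u^2)^2+(u^3)^2+u^3$, and no linear $\gamma^2$ satisfies
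\eqref{eq:opt2}. However, $\gamma^1(u^2,u^3)=(0,-u^3)$ and $\gamma^2=0$ form an
optimal pair, because $J_2=J_3=\|u\|^2$ on the graph of this $\gamma^1$.
\end{example}

We therefore give a test that uses only the original costs. Consider $n\ge2$
players with $\Omega_i=\R^{m_i}$, normalized as in Section~\ref{sec:prelim}.
Given linear strategies
$\gamma^k:\Omega_{k+1}\times\dots\times\Omega_n\to\Omega_k$ for $1\le k<n$, let
\[
  V_k=\{u:\ u^j=\gamma^j(u^{j+1},\dots,u^n)\ \text{ for } j=1,\dots,k\}.
\]
The strategies are \emph{optimal} if $J_{k+1}>0$ on $V_k\setminus\{0\}$ for
$1\le k<n$. For $n=3$ this is \eqref{eq:opt1}--\eqref{eq:opt2}. Let $G_k$ be
the matrix with rows $\nabla J_2(0)^\top,\dots,\nabla J_{k+1}(0)^\top$. Write
$G_k=[A_k\ \ B_k]$, where $A_k$ consists of the columns belonging to
$u^1,\dots,u^k$.

\begin{theorem}\label{thm:rank}
For $i=2,\dots,n$, let $J_i$ be Fr\'echet differentiable at $0$ with
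$\nabla J_i(0)\neq0$, and let $W(J_i)$ be convex and locally strictly convex at
$0$. Then optimal affine strategies exist if and only if
\[
  \rank A_k=\rank G_k\qquad\text{for } k=1,\dots,n-1 .
\]
\end{theorem}

\begin{proof}
Since $V_1\supseteq V_2\supseteq\cdots$, \eqref{eq:iff} shows that strategies
are optimal if and only if $V_k\subseteq\ker G_k$ for all $k$.

Suppose that they are optimal. Every $y=(u^{k+1},\dots,u^n)$ extends to a point
$(x,y)\in V_k$, and then $B_ky=-A_kx$. So the columns of $B_k$ lie in the range
of $A_k$, and the ranks agree.

Conversely, suppose that the ranks agree. For $1\le k<n$ the columns of $B_k$
lie in the range of $A_k$. Hence there is a linear map
$L_k:\Omega_{k+1}\to\Omega_1\times\dots\times\Omega_k$ such that
\[
  T_k v:=(L_kv,\,v,\,0,\dots,0)\in\ker G_k\qquad\text{for all } v\in\Omega_{k+1}.
\]
Define $T(v^1,\dots,v^n)=(v^1,0,\dots,0)+\sum_{k=1}^{n-1}T_kv^{k+1}$. This map
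is block upper triangular with identity blocks on the diagonal, and so is its
inverse. For $j<n$, the $j$th block of $T^{-1}u$ therefore has the form
$u^j-\gamma^j(u^{j+1},\dots,u^n)$ with $\gamma^j$ linear. Take these maps as
the strategies. Then
\[
  V_k=\{Tv:\ v^1=\dots=v^k=0\}=\sum_{j=k}^{n-1}T_j(\Omega_{j+1})
  \subseteq\ker G_k,
\]
because $\ker G_j\subseteq\ker G_k$ for $j\ge k$.
\end{proof}

In Example~\ref{ex:choice} we have $\rank A_k=\rank G_k=k$ for $k=1,2$. The
test thus detects that an optimal pair exists, although \eqref{eq:g1} does not
lead to one.

\section{Conclusion}\label{sec:conclusion}

The existence theorem of \cite{WTK} reduces to one fact about one function. If
its gradient at the desired point is nonzero, and its sublevel set there is
convex and locally strictly convex, then that point is its unique minimizer on
the hyperplane orthogonal to the gradient. A single directional derivative
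proves this, and the same fact serves every level of the hierarchy. When it
applies to the original costs of all the followers, the existence of optimal
affine strategies becomes a question of linear algebra.

The games treated here are static and unconstrained, as in the theorem we have
reproved. With constraints, each strategy must also take its values in the
feasible set of its player. That question, discussed in
\cite[Section 5]{WTK}, is not addressed here.

\end{document}
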